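\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}
\newcommand{\Prob}{\text{Prob}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\zl}{\underline{z}}
\newcommand{\zu}{\bar{z}}

\begin{document}

\title{On Single Crossing and the Identifying Content of\\ Instrument Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which bounds on the joint distribution of potential outcomes rest on instrument monotonicity, given a binary treatment, an exogenous instrument and data that do not reject monotonicity. Suppose the propensity score ranges over the unit interval, and the outcome distributions of marginal units have positive densities and vary continuously. Then monotonicity leaves a sharp bound on the mean of a continuous supermodular function unchanged if and only if an observable family of curves is single crossing. In particular, with such an instrument, the classical correlation bounds for data from the normal selection model hold with no restriction on selection. For arbitrary instruments, under an overlap condition, I obtain necessary and sufficient conditions for the upper bound on the joint distribution function and for the lower bound on the proportion who benefit. Across all instruments and data, functions of the marginals are the only parameters for which monotonicity never has identifying content.
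\end{abstract}

\section{Introduction}

This paper determines when several standard bounds on the joint distribution of potential outcomes depend on the instrument monotonicity assumption of \cite{ia94}. The treatment $D$ is binary, the outcome $Y$ is real-valued, and the instrument $Z$ may take any number of values. With potential outcomes $Y_0,Y_1$ and potential treatments $D_z$, the observed variables are
\begin{align}\label{eq:model}
 Y=Y_1D+Y_0(1-D)\quad\text{and}\quad D=D_Z~.
\end{align}
The instrument is exogenous throughout:
\begin{align}\label{eq:exog}
 \big(Y_0,Y_1,(D_z)_z\big)\perp Z~.
\end{align}
Monotonicity requires any change in the instrument to move all units in the same direction. By \cite{v02}, it amounts to the selection equation
\begin{align}\label{eq:mon}
 D_z=1\{V\le p(z)\}~,
\end{align}
where $V$ is uniform on $(0,1)$ and $p(z)=\Prob\{D=1|Z=z\}$ is the propensity score. The assumption has identifying content for a parameter if adding it to \eqref{eq:model} and \eqref{eq:exog} shrinks the identified set without emptying it.

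For average effects and for the marginal distributions of $Y_0$ and $Y_1$, monotonicity has no identifying content \citep{bp97,hv01,k21}. \cite{kamat} discovered that it can have content for their joint distribution, and found exactly when it does if $Y$ and $Z$ are binary. The literature on selection models, however, works mostly with continuous outcomes and instruments. Its bounds on the correlation of the potential outcomes, the variance of treatment effects and the proportion who benefit come from applying Fr\'echet-type inequalities conditional on $V$ \citep{vij93,fw10,fgz17}. Since $V$ exists only by virtue of \eqref{eq:mon}, these bounds appear to depend on monotonicity entirely.

I show that often they do not depend on it at all, and that the data reveal when. The criterion concerns the observable curves
\begin{align}\label{eq:G}
 G(s,z)=\Prob\{Y\le s_0,D=0|Z=z\}+\Prob\{Y\le s_1,D=1|Z=z\}~,\qquad s=(s_0,s_1)\in\R^2,
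\end{align}
viewed as functions of $p(z)$. Suppose $p(z)$ ranges over $[0,1]$, and the distributions of $Y_d$ given $V=v$ have positive densities and are continuous in $v$. Proposition \ref{pr:main} treats $E[g(Y_0,Y_1)]$ for every continuous, suitably integrable, supermodular $g$. Monotonicity leaves the sharp upper bound unchanged if and only if the slope of $G(s,\cdot)$ changes sign at most once at every $s$ in the support of the cross derivative of $g$. A parallel condition governs the lower bound. Roy models that satisfy \eqref{eq:mon} meet the first condition, and the normal selection model meets both.

Two further results mark the limits of this robustness. Proposition \ref{pr:any} allows any instrument, under an overlap condition, and gives exact criteria for the upper bound on the joint distribution function and the lower bound on the proportion who benefit. The second criterion is much more demanding, and the normal model generically fails it. Proposition \ref{pr:all} shows that, without overlap, monotonicity can point identify any joint distribution while exogeneity alone says almost nothing beyond the marginals.

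\section{Identification Analysis}

The potential outcomes take values in $\Y$, which is either $\R$ or a finite subset of $\R$ with at least two elements. Let $Q$ denote a distribution of $(Y_0,Y_1,(D_z)_z)$. Let $\mathbf{Q}_E$ collect those $Q$ for which
\begin{align}\label{eq:data}
 Q\{Y_d\le t,D_z=d\}=\Prob\{Y\le t,D=d|Z=z\}\quad\text{for all }t,d,z~,
\end{align}
and let $\mathbf{Q}_{EM}$ collect those that also admit the representation \eqref{eq:mon}. The corresponding sets of distributions $\mu$ of $(Y_0,Y_1)$ are the identified sets $\Theta_E\supseteq\Theta_{EM}$. I write $F_\mu$ for the distribution function of $\mu$, and
\begin{align*}
 L_E(g)=\inf_{\mu\in\Theta_E}\int g\,d\mu~,\qquad U_E(g)=\sup_{\mu\in\Theta_E}\int g\,d\mu~.
\end{align*}
The bounds $L_{EM}(g)$ and $U_{EM}(g)$ are defined in the same way, and an event stands for its indicator.

I assume throughout that $\mathbf{Q}_{EM}$ is nonempty. The data then depend on $z$ only through $p(z)$, and merging instrument values with equal propensity scores changes neither identified set. I therefore label them so that $p(z)=z$. Their set $\Z\subseteq[0,1]$ is taken to be closed, with smallest and largest elements $\zl<\zu$.\footnote{Adding a limit point $z$ changes neither identified set. The data extend to $z$ by continuity, and a weak-$*$ limit of $Q\{D_{z_n}=1|Y_0,Y_1\}$ along $z_n\to z$ defines a potential treatment that satisfies \eqref{eq:data}. Thus propensity scores of zero and one need only be approached.} The instrument has \emph{large support} if $\zl=0$ and $\zu=1$. Noncompliance is \emph{two-sided} if $\zl>0$ and $\zu<1$.

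Call the connected components of $(0,1)\setminus\Z$ \emph{gaps}. Redrawing $V$ uniformly within its gap leaves every $D_z$ unchanged. We may thus take $F_d(t|v)=\Prob\{Y_d\le t|V=v\}$ to be constant in $v$ on each gap. Since
\begin{align}\label{eq:F}
 \Prob\{Y\le t,D=1|Z=z\}=\int_0^zF_1(t|v)\,dv~,\qquad \Prob\{Y\le t,D=0|Z=z\}=\int_z^1F_0(t|v)\,dv~,
\end{align}
the data determine $F_1(\cdot|v)$ for almost every $v<\zu$ and $F_0(\cdot|v)$ for almost every $v>\zl$. These are features of the data, whether or not \eqref{eq:mon} is true. The set $\Theta_{EM}$ consists of the mixtures $\int_0^1\gamma_v\,dv$ of distributions $\gamma_v$ on $\Y^2$ that have these marginals wherever they are determined. The results use one or both of the following assumptions.

\begin{assump}[Overlap]\label{as:overlap}
The distributions $F_1(\cdot|v)$ for $v<\zu$ and $F_0(\cdot|v)$ for $v>\zl$ have strictly positive densities on $\Y$, with respect to Lebesgue measure if $\Y=\R$ and counting measure otherwise.
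\end{assump}

\begin{assump}[Continuous instrument]\label{as:cont}
$\Y=\R$, $\Z=[0,1]$, and each $F_d(t|v)$ is continuous in $v\in(0,1)$.
\end{assump}

For $s\in\R^2$ and $v\in(\zl,\zu)$, define
\begin{align*}
 h(s,v)=F_1(s_1|v)-F_0(s_0|v)~,\qquad \tilde h(s,v)=F_1(s_1|v)+F_0(s_0|v)-1~.
\end{align*}
By \eqref{eq:F}, $h(s,\cdot)$ is the slope of the curve $G(s,\cdot)$ in \eqref{eq:G}, interpolated linearly across gaps. A function on $(\zl,\zu)$ is \emph{single crossing from below} if, for some $c\in[\zl,\zu]$, it is nonpositive almost everywhere to the left of $c$ and nonnegative almost everywhere to the right. It is \emph{single crossing} if it or its negative has this property.

Under large support the marginals of $Y_0$ and $Y_1$ are identified. Let $\mathcal{G}$ then be the class of continuous supermodular functions $g$ on $\R^2$ with $|g(y)|\le b_0(y_0)+b_1(y_1)$ for some real-valued $b_0,b_1$ that are integrable under these marginals. The cross derivative of $g\in\mathcal{G}$ is the nonnegative measure $\lambda_g$ given by
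\begin{align*}
 \lambda_g\big((x_0,y_0]\times(x_1,y_1]\big)=g(y_0,y_1)-g(x_0,y_1)-g(y_0,x_1)+g(x_0,x_1)~.
\end{align*}
The main result follows. All proofs are in the appendices.

\begin{proposition}\label{pr:main}
Suppose Assumptions \ref{as:overlap} and \ref{as:cont} hold, and let $g\in\mathcal{G}$. Then
\begin{align*}
 U_E(g)=U_{EM}(g)&\iff h(s,\cdot)\text{ is single crossing for every $s$ in the support of }\lambda_g~,\\
 L_E(g)=L_{EM}(g)&\iff \tilde h(s,\cdot)\text{ is single crossing for every $s$ in the support of }\lambda_g~.
\end{align*}
For the implications from right to left, the two assumptions can be replaced by large support.
\end{proposition}

For example, with finite second moments, $g(y)=y_0y_1$ determines the variance of $Y_1-Y_0$, and $\lambda_g$ is Lebesgue measure. The proposition then gives a dichotomy. If monotonicity does not raise the lower bound on this variance, it lowers the upper bound for no $g\in\mathcal{G}$. If it does, it lowers the upper bound for every strictly supermodular $g\in\mathcal{G}$. For a second example, take $g(y)=-\max\{y_0,y_1\}$, whose cross derivative is supported on the diagonal. With finite means, the lower bound on the mean outcome under the best possible assignment is unaffected exactly when each $z\mapsto\Prob\{Y\le t|Z=z\}$ is single-peaked or single-troughed.

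Single crossing from below is the observable mark of Roy selection. Suppose the data come from a model with joint distribution $\mu$ that satisfies \eqref{eq:mon} and in which $D_z=1\{u_1(Y_1,z)\ge u_0(Y_0,z)\}$, with each $u_d$ nondecreasing in the outcome. We have
\begin{align*}
 G(s,z)=F_\mu(s)+\Prob\{Y_0\le s_0,Y_1>s_1,D_z=0\}+\Prob\{Y_0>s_0,Y_1\le s_1,D_z=1\}~.
\end{align*}
The second term is nonincreasing in $z$ and vanishes if $u_1(s_1,z)\ge u_0(s_0,z)$. The third is nondecreasing and vanishes otherwise. Hence $G(s,\cdot)$ first falls and then rises. When such data have large support, the selection equation adds nothing to any upper bound in Proposition \ref{pr:main}.

The next result covers any instrument, with or without large support. Let $\mathcal{A}_s=\{y:y_0\le s_0,\,y_1\le s_1\}$, and let $\mathcal{B}=\{y:y_1>y_0\}$ be the event that a unit benefits. For $z\le z'$ in $\Z$, let
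\begin{align*}
 K(z,z')=\sup_{t\in\R}\big[\Prob\{Y\le t|Z=z\}-\Prob\{Y\le t|Z=z'\}\big]~.
\end{align*}

\begin{proposition}\label{pr:any}
Suppose Assumption \ref{as:overlap} holds.
\begin{enumerate}
\item[(i)] Let $s\in\Y^2$ with $s_0,s_1<\sup\Y$. Under large support, $U_E(\mathcal{A}_s)=U_{EM}(\mathcal{A}_s)$ if and only if $h(s,\cdot)$ is single crossing. Without large support, the equality holds if and only if $h(s,\cdot)$ is single crossing from below.
\item[(ii)] $L_E(\mathcal{B})=L_{EM}(\mathcal{B})$ if and only if
\begin{align}\label{eq:cut}
 \int_{\zl}^{\zu}\sup_{t\in\R}\big[F_0(t|v)-F_1(t|v)\big]dv=\max_{z\in\Z}\big[1\{\zl=0\}K(\zl,z)+1\{\zu=1\}K(z,\zu)\big]~.
\end{align}
The left-hand side always equals $L_{EM}(\mathcal{B})$.
\item[(iii)] Let $\Y=\R$, let $E[Y^2|Z=z]$ be finite for all $z$, and let noncompliance be two-sided. If the smallest variance of $Y_1-Y_0$ over $\Theta_{EM}$ is positive, then some $\mu\in\Theta_E$ gives a strictly smaller variance.
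\end{enumerate}
\end{proposition}

Condition \eqref{eq:cut} says that the bound can be obtained by splitting the population once, into those treated and those untreated at a single instrument value. Under two-sided noncompliance its right-hand side is zero. Every positive lower bound on the proportion who benefit then owes something to monotonicity, as \cite{kamat} found in the binary model. Part (iii) shows that the same is true of the variance, so the support condition in Proposition \ref{pr:main} cannot simply be dropped.

The two propositions give opposite answers in the textbook selection model.

\begin{corollary}\label{co:normal}
Suppose $\Y=\R$, $\Z=[0,1]$, and the data are those generated by \eqref{eq:mon} with $(Y_0,Y_1,\Phi^{-1}(V))$ jointly normal. Let $\rho_d\in(-1,1)$ be the correlation of $Y_d$ with $\Phi^{-1}(V)$.
\begin{enumerate}
\item[(i)] Monotonicity has no identifying content for $\int g\,d\mu$, for any $g\in\mathcal{G}$. In particular, under exogeneity alone the identified set for the correlation of $Y_0$ and $Y_1$ is the closed interval with endpoints
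\begin{align*}
 \rho_0\rho_1\pm\sqrt{(1-\rho_0^2)(1-\rho_1^2)}~.
\end{align*}
\item[(ii)] If $|\rho_0|\ne|\rho_1|$, then $L_E(\mathcal{B})<L_{EM}(\mathcal{B})$.
\end{enumerate}
\end{corollary}

The interval in (i) is that of \cite{vij93}, who derived it from the covariance matrix of the three normal variables. It thus applies to every model that fits these data with an exogenous instrument, including models with no latent index and with defiers.

A similar conclusion holds for the marginal treatment effect curve $\tau(v)=\int t\,dF_1(t|v)-\int t\,dF_0(t|v)$, which is the slope of $E[Y|Z=v]$.

\begin{corollary}\label{co:mte}
Suppose $\Y=\R$, $\Z=[0,1]$, and $E[|Y|\,|Z=z]$ is finite for all $z$. If $\tau$ is monotone, then under every $Q\in\mathbf{Q}_E$ there is a uniform variable $\tilde V$, on an enlarged probability space, with
\begin{align*}
 E[Y_1-Y_0|\tilde V]=\tau(\tilde V)~.
\end{align*}
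Conversely, every continuous, square integrable, nonmonotone function on $(0,1)$ is the curve $\tau$ of some data that satisfy Assumptions \ref{as:overlap} and \ref{as:cont} and for which some $Q\in\mathbf{Q}_E$ admits no such $\tilde V$.
\end{corollary}

With such an instrument, a monotone curve therefore lists true average effects for some partition of the population, although the groups need not be compliers. A nonmonotone curve may display more heterogeneity than the population contains.

The last result shows how large the identifying content can be when the two assumptions are not imposed.

\begin{proposition}\label{pr:all}
Let $\mu$ be any distribution on $\Y^2$, with marginals $\mu_0$ and $\mu_1$, and let $\kappa\in(0,1]$. There are data with $\Z=[0,1]$ for which $\Theta_{EM}=\{\mu\}$, while $\Theta_E$ contains $(1-\kappa)\mu'+\kappa(\mu_0\otimes\mu_1)$ for every $\mu'$ with these marginals. Consequently, a parameter $\theta(\mu)$ satisfies $\theta(\Theta_E)=\theta(\Theta_{EM})$ for all instruments and all data with $\Theta_{EM}\neq\emptyset$ if and only if it depends on $\mu$ only through its marginals.
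\end{proposition}

\begin{remark}
The sufficiency arguments are elementary. They split the population by $D_z$ for a well-chosen $z$, using inequalities such as $F_\mu(s)\le G(s,z)$. Inequalities of this kind are familiar from competing risks and Roy models \citep{p76,hh90,mhm20}. Necessity requires the construction of better-performing models that fit the data exactly. Each construction adds a small group of units who enter treatment, leave it and enter again as $z$ rises. In Proposition \ref{pr:main} the difficulty is that raising $F_\mu$ at one point can lower it elsewhere. Lemma \ref{le:local} confines the loss to an arbitrarily small square. The proofs do not give a closed form for the bounds under exogeneity when the criteria fail.
\end{remark}

\begin{remark}
Two conclusions survive without large support. First, suppose every $h(s,\cdot)$ is single crossing. Inequality \eqref{eq:valid} below then shows that each $\mu\in\Theta_E$ has a counterpart $\mu^*\in\Theta_{EM}$ with the same marginals and $F_\mu\le F_{\mu^*}+\zl+(1-\zu)$. Second, suppose one maintains only $D_{\zl}\le D_z\le D_{\zu}$, the generalized monotonicity of \cite{bhmsv24}. The units with $D_{\zl}<D_{\zu}$ then form a population with identified data, large support, and the same $F_d$ up to a rescaling of $v$. Proposition \ref{pr:main} can be applied to that population.
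\end{remark}

\begin{remark}
The bounds under monotonicity are not new. They are conditional versions of the bounds of Fr\'echet, \cite{css76}, \cite{m82} and \cite{r82}; see \cite{fw10} and \cite{fgz17}. The set $\Theta_E$ is characterized by systems of inequalities in \cite{bmm12}, \cite{rr14} and \cite{sgcr24}. For a binary outcome and finitely many instrument values, parts (i) and (ii) of Proposition \ref{pr:any} can also be worked out from the inequalities of \cite{rr14}. The contribution here is the comparison of the two sets of bounds for general outcomes and instruments.
\end{remark}

\begin{remark}
Three recent papers address neighboring questions. \cite{bsv26} use linear programs to compute the largest and smallest identifying power of an assumption in models with finite support. They show that monotonicity can tighten bounds on $\Prob\{Y_1>Y_0\}-\Prob\{Y_1<Y_0\}$. \cite{kmr25} give sufficient conditions under which monotonicity does not tighten bounds on counterfactual policies. \cite{s24} finds weaker restrictions on selection under which averages of $\tau$ remain complier effects. The idea in Corollary \ref{co:mte} of interpreting an estimand through a group other than the full set of compliers goes back to \cite{dc17}, whose condition restricts unobserved compliers and defiers. The condition here is on the data.
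\end{remark}

\appendix
\numberwithin{equation}{section}

\section{Preliminary Results}

A \emph{completion} specifies one distribution $F_0(\cdot|v)$ on $\Y$ for all $v<\zl$ and one distribution $F_1(\cdot|v)$ for all $v>\zu$. It extends $h(s,\cdot)$ to $(0,1)$. Under large support there is nothing to specify. Given a completion, let $\mu^*$ be the law of $(F_0^{-1}(N|V),F_1^{-1}(N|V))$, where $N$ and $V$ are independent and uniform. Then $\mu^*\in\Theta_{EM}$ and
\begin{align}\label{eq:star}
 F_{\mu^*}(s)=\int_0^1\min_{d}F_d(s_d|v)\,dv~.
\end{align}

\begin{lemma}\label{le:valid}
Let $Q\in\mathbf{Q}_E$ have joint outcome distribution $\mu$. Complete the data with the laws under $Q$ of $Y_0$ given $D_{\zl}=1$ (if $\zl>0$) and of $Y_1$ given $D_{\zu}=0$ (if $\zu<1$). Then, for both values of $d$ and all $z\in\Z$,
\begin{align*}
 Q\{Y_d\le t,D_z=1\}=\int_0^zF_d(t|v)\,dv~,\qquad Q\{Y_d\le t,D_z=0\}=\int_z^1F_d(t|v)\,dv~.
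\end{align*}
In particular, $\mu$ and $\mu^*$ have the same marginals, and
\begin{align}\label{eq:valid}
 F_\mu(s)\le\int_0^zF_d(s_d|v)\,dv+\int_z^1F_{1-d}(s_{1-d}|v)\,dv~.
\end{align}
\end{lemma}

\begin{proof}
Two of the four identities are \eqref{eq:data} and \eqref{eq:F}. Splitting by $D_{\zl}$ for $d=0$ and by $D_{\zu}$ for $d=1$ gives $Q\{Y_d\le t\}=\int_0^1F_d(t|v)\,dv$. The other two identities follow by subtraction. For \eqref{eq:valid}, split the event $\mathcal{A}_s$ by $D_z$.
\end{proof}

The crossing point $c$ of $h(s,\cdot)$ or $\tilde h(s,\cdot)$ can always be taken in $\Z$. Indeed, if it lies in a gap, the function vanishes on that gap and $c$ can be moved to an endpoint.

I next construct models that violate monotonicity. Suppose Assumption \ref{as:overlap} holds, and fix a completion with positive densities. Let $\nu$ be a probability measure equivalent to Lebesgue or counting measure on $\Y$, as appropriate. Let $f_d(t|v)>0$ be a jointly measurable $\nu$-density of $F_d(\cdot|v)$. For a measurable set $\mathcal{E}\subseteq\Y^2\times\{0<v_1<v_2<v_3<1\}$, let $\eta$ be the measure with density
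\begin{align*}
 w(y,v_1,v_2,v_3)=1_{\mathcal{E}}(y,v_1,v_2,v_3)\min_{d,i}f_d(y_d|v_i)
\end{align*}
with respect to $\nu(dy_0)\,\nu(dy_1)\,dv_1\,dv_2\,dv_3$. For bounded $\varphi$ on $\Y^2$, let $W_i\varphi(v)$ be the integral of $\varphi w$ over all arguments except $v_i$, which is set to $v$. Put $W=W_1-W_2+W_3$. By construction,
\begin{align}\label{eq:W}
 \int_0^1W_i\varphi(v)\,dv=\int\varphi\,d\eta~,\qquad 0\le W_i1\{y_d\in B\}(v)\le\int_Bf_d(t|v)\,\nu(dt)\le1~.
\end{align}
Hence, for $\epsilon\in(0,1/3]$, the two functions
\begin{align*}
 F_d^\epsilon(t|v)=F_d(t|v)-\epsilon\,W1\{y_d\le t\}(v)
\end{align*}
are distribution functions of nonnegative measures with the same mass $1-\epsilon W1(v)\ge1/3$.

\begin{lemma}\label{le:switch}
Let $(\gamma_v)$ be a measurable family of measures on $\Y^2$ with marginals $F_0^\epsilon(\cdot|v)$ and $F_1^\epsilon(\cdot|v)$. There is a $\mu\in\Theta_E$, with the same marginals as $\mu^*$, such that for all bounded $g$,
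\begin{align}\label{eq:value}
 \int g\,d\mu=\int_0^1\Big[\int g\,d\gamma_v+\epsilon\,Wg(v)\Big]dv~.
\end{align}
\end{lemma}

\begin{proof}
Form a population from two groups. The first is distributed as $\gamma_v(dy)\,dv$ and has $D_z=1\{v\le z\}$. The second is distributed as $\epsilon\eta$ and has
\begin{align*}
 D_z=1\{v_1\le z\}-1\{v_2\le z\}+1\{v_3\le z\}\in\{0,1\}~.
\end{align*}
By \eqref{eq:W}, the total mass is one and \eqref{eq:value} holds. For either $d$ and any $z\in[0,1]$,
\begin{align*}
 Q\{Y_d\le t,D_z=1\}=\int_0^z\big[F_d^\epsilon(t|v)+\epsilon\,W1\{y_d\le t\}(v)\big]dv=\int_0^zF_d(t|v)\,dv~.
\end{align*}
Taking $z=1$ gives the marginals. Subtracting gives $Q\{Y_0\le t,D_z=0\}=\int_z^1F_0(t|v)\,dv$. So \eqref{eq:data} holds.
\end{proof}

\section{Proof of Proposition \ref{pr:main}}

I use the following form of Hoeffding's identity \citep[cf.][]{css76}. If $g\in\mathcal{G}$ and both $\mu$ and $\mu'$ have the marginals that define $\mathcal{G}$, then
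\begin{align}\label{eq:hoeff}
 \int g\,d\mu-\int g\,d\mu'=\int(F_\mu-F_{\mu'})\,d\lambda_g~.
\end{align}
To verify it, let $\chi(a,t)=1\{0\le t\}-1\{a\le t\}$. Since $g$ is continuous, $\lambda_g$ gives no mass to horizontal or vertical lines, and
\begin{align*}
 g(y)-g(y_0,0)-g(0,y_1)+g(0,0)=\int\chi(y_0,s_0)\chi(y_1,s_1)\,\lambda_g(ds)~.
\end{align*}
The left-hand side is integrable, and for each $y$ the integrand has one sign. Fubini's theorem therefore applies. Integrating against $\mu-\mu'$ removes all terms that involve only one coordinate of $y$, which leaves \eqref{eq:hoeff}.

\medskip\noindent\textbf{Part 1: sufficiency.} Assume only large support. Let $\mu_*\in\Theta_{EM}$ be the law of $(F_0^{-1}(1-N|V),F_1^{-1}(N|V))$, so that $F_{\mu_*}(s)=\int_0^1\max\{\tilde h(s,v),0\}\,dv$. The Fr\'echet inequalities, applied to each $\gamma_v$, give $F_{\mu_*}\le F_\mu\le F_{\mu^*}$ for $\mu\in\Theta_{EM}$. By \eqref{eq:hoeff}, $\mu^*$ attains $U_{EM}(g)$ and $\mu_*$ attains $L_{EM}(g)$.

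Now let $\mu\in\Theta_E$. If $h(s,\cdot)$ is single crossing at $c\in\Z$, then for $z=c$ and one value of $d$ the right-hand side of \eqref{eq:valid} equals \eqref{eq:star}. Thus $F_\mu(s)\le F_{\mu^*}(s)$. Next, apply the lower Fr\'echet inequality within $\{D_c=1\}$ and within $\{D_c=0\}$. By Lemma \ref{le:valid}, for every $c\in\Z$,
\begin{align*}
 F_\mu(s)\ge\max\Big\{\int_0^c\tilde h(s,v)\,dv,\ \int_c^1\tilde h(s,v)\,dv\Big\}~.
\end{align*}
If $\tilde h(s,\cdot)$ is single crossing at $c$, the right-hand side is $F_{\mu_*}(s)$. Both implications now follow from \eqref{eq:hoeff}.

\medskip\noindent\textbf{Part 2: necessity.} The main step is the following lemma, which does not require large support.

\begin{lemma}\label{le:local}
Let $\Y=\R$, let Assumption \ref{as:overlap} hold, and fix a completion with positive densities. Suppose that:
\begin{enumerate}
\item[(a)] $x\in\R^2$ and $0<a_1<a_3<1$ satisfy $h(x,a_1)=h(x,a_3)=0$, and $h$ is continuous at every point of $\R^2\times\{a_1,a_3\}$;
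\item[(b)] $I_2$ is a set of positive measure whose closure lies in $(a_1,a_3)$;
\item[(c)] for some $d$, $\mathcal{O}$ is a compact subset of $\{s:s_d>x_d,\ s_{1-d}<x_{1-d}\}$, and $F_{1-d}(s_{1-d}|v)-F_d(s_d|v)$ has a positive lower bound on $\mathcal{O}\times I_2$.
\end{enumerate}
Let $\mathcal{N}_r=\{s:\|s-x\|_\infty<r\}$. For every $r>0$ there are $\kappa>0$ and $\mu\in\Theta_E$, with the same marginals as $\mu^*$, such that
\begin{align}\label{eq:local}
 F_\mu-F_{\mu^*}\ge\kappa\,\big(1_{\mathcal{O}}-2\cdot1_{\mathcal{N}_r}\big)\quad\text{on }\R^2~.
\end{align}
\end{lemma}

\begin{proof}
For $e\in\{0,1\}$, let $S_e^s(y)=1\{y_e\le s_e,\ y_{1-e}>s_{1-e}\}$. Take $0<r'<r$, $y\in\mathcal{N}_{r'}$ and $s\notin\mathcal{N}_r$ with $S_e^s(y)=1$. Then $s_e>x_e-r'$ and $s_{1-e}<x_{1-e}+r'$. Since $s\notin\mathcal{N}_r$, either $s_e\ge x_e+r$ or $s_{1-e}\le x_{1-e}-r$. So $F_e(s_e|v)-F_{1-e}(s_{1-e}|v)$ is at least
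\begin{align*}
 \min\big\{F_e(x_e+r|v)-F_{1-e}(x_{1-e}+r'|v),\ F_e(x_e-r'|v)-F_{1-e}(x_{1-e}-r|v)\big\}~.
\end{align*}
This minimum is positive at $r'=0$ and $v\in\{a_1,a_3\}$, because $h(x,v)=0$ there and the distribution functions are strictly increasing. By the continuity in (a), we can choose $r'>0$, $\delta>0$ and open intervals $I_1\ni a_1$ and $I_3\ni a_3$, on either side of $I_2$, with the following property. For both $e$, all $y\in\mathcal{N}_{r'}$, all $s\notin\mathcal{N}_r$ and all $v\in I_1\cup I_3$,
\begin{align}\label{eq:slack}
 S_e^s(y)=1\ \Longrightarrow\ F_e(s_e|v)\ge F_{1-e}(s_{1-e}|v)+\delta~.
\end{align}
Reduce $r'$ so that $S_d^s=1$ on $\mathcal{N}_{r'}$ for all $s\in\mathcal{O}$. Reduce $\delta$ below the lower bound in (c).

Apply Lemma \ref{le:switch} with $\mathcal{E}=\mathcal{N}_{r'}\times I_1\times I_2\times I_3$, with $\epsilon=\min\{\delta,1/3\}$, and with $\gamma_v$ the comonotone coupling. Then $\gamma_v(\mathcal{A}_s)=\min_eF_e^\epsilon(s_e|v)$. Since $1\{y_e\le s_e\}-1_{\mathcal{A}_s}=S_e^s$, equation \eqref{eq:value} gives
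\begin{align*}
 F_\mu(s)=\int_0^1\min_e\big[F_e(s_e|v)-\epsilon\,WS_e^s(v)\big]dv~.
\end{align*}
Compare this integrand with the one in \eqref{eq:star}, recalling that $\epsilon W_i1\le\delta$. They agree outside $I_1\cup I_2\cup I_3$.

On $I_2$ we have $W=-W_2$, so the integrand does not fall. If $s\in\mathcal{O}$, it rises by $\epsilon W_21(v)$.

On $I_i$, for $i\in\{1,3\}$, we have $W=W_i$, so the integrand falls by at most $\epsilon W_i1(v)$. If $s\notin\mathcal{N}_r$, it does not fall at all: by \eqref{eq:slack}, a term is reduced only if it exceeded the minimum by at least $\delta$.

Each $\epsilon W_i1$ integrates to $\kappa=\epsilon\,\eta(\mathcal{E})>0$, which proves \eqref{eq:local}.
\end{proof}

Under Assumptions \ref{as:overlap} and \ref{as:cont}, each $F_d(t|v)$ is separately continuous and monotone in $t$, hence jointly continuous. Suppose $h(s^*,\cdot)$ is not single crossing for some $s^*$ in the support of $\lambda_g$. It then has strictly alternating signs at three points $b_1<b_2<b_3$. Let $d=0$ if $h(s^*,b_2)>0$, and $d=1$ otherwise.

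Choose $x$ with $x_d<s^*_d$ and $x_{1-d}>s^*_{1-d}$, so close to $s^*$ that $h(x,\cdot)$ has the same signs at the three points. The intermediate value theorem gives zeros $a_1\in(b_1,b_2)$ and $a_3\in(b_2,b_3)$ of $h(x,\cdot)$. A small closed ball $\mathcal{O}$ around $s^*$ and a small interval $I_2$ around $b_2$ then satisfy (b) and (c).

We have $\lambda_g(\mathcal{O})>0$, whereas $\lambda_g(\mathcal{N}_r)\to\lambda_g(\{x\})=0$ as $r\to0$. For small $r$, \eqref{eq:hoeff} and \eqref{eq:local} give
\begin{align*}
 U_E(g)-U_{EM}(g)\ge\kappa\,\big[\lambda_g(\mathcal{O})-2\lambda_g(\mathcal{N}_r)\big]>0~.
\end{align*}

For the lower bound, apply this conclusion to the outcomes $(-Y_0,Y_1)$ and the supermodular function $-g(-y_0,y_1)$. The transformation preserves both assumptions and reflects $\lambda_g$. The new function $h$, evaluated at $(-s_0,s_1)$, is $\tilde h(s,\cdot)$. \qed

\section{Proof of Proposition \ref{pr:any}}

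\textbf{Part 1: a common structure for (i) and (ii).} Each statement concerns the minimum of $\int g\,d\mu$. In each, $g$ lies above a family of additively separable functions $H_j$, indexed by a compact metric space $\mathcal{J}$:
\begin{align*}
 \text{(i)}\quad&g=-1_{\mathcal{A}_s}~,&&H_j(y)=-1\{y_j\le s_j\}~,&&\mathcal{J}=\{0,1\}~;\\
 \text{(ii)}\quad&g=1_{\mathcal{B}}~,&&H_j(y)=1\{y_0\le j\}-1\{y_1\le j\}~,&&\mathcal{J}=\R\cup\{\infty\}~.
\end{align*}
In (ii), $\mathcal{J}$ is the one-point compactification of $\R$ and $H_\infty=0$. If $\Y$ is finite, take $\mathcal{J}=\Y$ instead and write $\infty$ for its largest element. Let $S_j=g-H_j$, which takes values in $\{0,1\}$. Two properties are needed.

\emph{Attainment.} Any two marginals of equal mass have a coupling $\gamma$, depending measurably on them, with $\int g\,d\gamma=\sup_j\int H_j\,d\gamma$. In (i), use the comonotone coupling. In (ii), normalize the marginals to distribution functions $A_0$ and $A_1$, and let $m=\sup_t[A_0(t)-A_1(t)]$. For uniform $N$, set $Y_1=A_1^{-1}(N)$ and $Y_0=A_0^{-1}((N+m)\bmod1)$. When $N<1-m$, we have $A_1(Y_0)\ge A_0(Y_0)-m\ge N$, and so $Y_1\le Y_0$. Hence $\gamma(\mathcal{B})\le m$. The reverse inequality follows from $g\ge H_j$.

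\emph{Isolation.} For every $j$ and every neighborhood $O$ of $j$, there are an open neighborhood $O'\subseteq O$ of $j$ and a set $R$ of positive $\nu\otimes\nu$ measure such that, on $R$, $S_k=1$ for $k\in O'$ and $S_k=0$ for $k\notin O$. In (i), take $R=\{y_j\le s_j,\ y_{1-j}>s_{1-j}\}$. In (ii),
\begin{align*}
 S_k(y)=1\{y_1\le k<y_0\}\ \text{ if }y_1\le y_0~,\qquad S_k(y)=1-1\{y_0\le k<y_1\}\ \text{ if }y_1>y_0~.
\end{align*}
If $\Y=\R$ and $j$ is finite, take $R=(j+\theta,j+2\theta)\times(j-2\theta,j-\theta)$ for small $\theta$. For $j=\infty$, take $R=(-M-1,-M)\times(M,M+1)$ for large $M$. If $\Y$ is finite, let $R$ be the point $(j^+,j)$, where $j^+$ is the successor of $j$, or the point $(\min\Y,\max\Y)$ when $j=\infty$.

Next, choose a completion with positive densities. In (i), choose it so that $h(s,v)<0$ for $v<\zl$ and $h(s,v)>0$ for $v>\zu$. This is possible because $s_0,s_1<\sup\Y$. In (ii), set $F_0=F_1^2$ for $v<\zl$ and $F_1=\sqrt{F_0}$ for $v>\zu$.

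Let $\ell(j,v)$ be the mean of $H_j$ under the marginals $F_0(\cdot|v)$ and $F_1(\cdot|v)$. It is bounded and continuous in $j$. For $v\notin[\zl,\zu]$ its maximizer is unique. In (i) the maximizer is $j=1$ on the left and $j=0$ on the right, and in (ii) it is $j=\infty$. In each case the maximizing $H_j$ does not involve the completed marginal. Every monotone model therefore has $\int g\,d\gamma_v\ge\max_j\ell(j,v)$ for almost all $v$. By attainment,
\begin{align}\label{eq:LEM}
 L_{EM}(g)=\int_0^1\max_j\ell(j,v)\,dv~.
\end{align}
In (ii), this is the left-hand side of \eqref{eq:cut}.

\begin{lemma}\label{le:cut}
If $L_E(g)=L_{EM}(g)$, there are $c\in[0,1]$ and $j,j'\in\mathcal{J}$ such that $j$ maximizes $\ell(\cdot,v)$ for almost all $v<c$ and $j'$ maximizes it for almost all $v>c$.
\end{lemma}

\begin{proof}
Suppose no such $c,j,j'$ exist. Let $\pi(j,v)=\max_k\ell(k,v)-\ell(j,v)\geq0$, and define
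\begin{align*}
 \Pi_1(c)=\min_j\int_0^c\pi(j,v)\,dv~,\qquad \Pi_2(c)=\min_j\int_c^1\pi(j,v)\,dv~.
\end{align*}
The minima are attained, so $\Pi_1+\Pi_2>0$ on $[0,1]$. Both functions are Lipschitz, and $\Pi_1(0)=\Pi_2(1)=0$. They are therefore equal, and positive, at some interior point. It follows that $\Pi_1(a)>0$ and $\Pi_2(b)>0$ for some $0<a<b<1$.

Fix $j$. Then $\pi(j,\cdot)>0$ on a set of positive measure in $(0,a)$, and on another in $(b,1)$. By continuity in the first argument, each such $v$ has an $n$ with $\pi(k,v)\ge1/n$ for all $k$ within distance $1/n$ of $j$. Hence there are sets $I_1^j\subseteq(0,a)$ and $I_3^j\subseteq(b,1)$ of positive measure, a neighborhood $O_j$ of $j$, and $\delta_j>0$, such that $\pi\ge\delta_j$ on $O_j\times(I_1^j\cup I_3^j)$. Let $O_j'$ and $R_j$ be given by isolation.

By compactness, the sets $O'_j$ for $j$ in some finite set $\mathcal{J}_0$ cover $\mathcal{J}$. Let
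\begin{align*}
 \mathcal{E}=\bigcup_{j\in\mathcal{J}_0}R_j\times I_1^j\times(a,b)\times I_3^j~,\qquad \epsilon=\min\Big\{\frac13,\ \min_{j\in\mathcal{J}_0}\delta_j\Big\}~.
\end{align*}
Apply Lemma \ref{le:switch} with the couplings given by attainment. Since $\int H_k\,d\gamma_v=\ell(k,v)-\epsilon WH_k(v)$, we obtain $\mu\in\Theta_E$ with
\begin{align*}
 \int g\,d\mu=\int_0^1\sup_k\big[\ell(k,v)+\epsilon\,WS_k(v)\big]dv~.
\end{align*}

For $v<a$, we have $WS_k(v)=W_1S_k(v)\in[0,1]$. It is nonzero only if $v\in I_1^j$ and $k\in O_j$ for some $j\in\mathcal{J}_0$, and then $\pi(k,v)\ge\epsilon$. So the integrand is at most $\max_k\ell(k,v)$. The same holds for $v>b$.

For $v\in(a,b)$, every $k$ lies in some $O_j'$. Therefore
\begin{align*}
 -WS_k(v)=W_2S_k(v)\ge\min_{j\in\mathcal{J}_0}W_21_{R_j}(v)>0~,
\end{align*}
and the integrand is strictly below $\max_k\ell(k,v)$. By \eqref{eq:LEM}, $L_E(g)<L_{EM}(g)$.
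\end{proof}

\noindent\textbf{Part 2: statement (i).} Equation \eqref{eq:LEM} reads
\begin{align*}
 U_{EM}(\mathcal{A}_s)=\int_0^{\zl}F_1(s_1|v)\,dv+\int_{\zl}^{\zu}\min_dF_d(s_d|v)\,dv+\int_{\zu}^1F_0(s_0|v)\,dv~.
\end{align*}
If $h(s,\cdot)$ is single crossing from below at $c\in\Z$, this equals the right-hand side of \eqref{eq:valid} with $z=c$ and $d=1$, which does not depend on the completion. Under large support, $d=0$ handles the other direction of crossing. This proves sufficiency.

Conversely, equality of the bounds and Lemma \ref{le:cut} imply that the extended function $h(s,\cdot)$ is single crossing on $(0,1)$. Without large support, this function is negative near zero or positive near one. It must then be single crossing from below, and so is its restriction to $(\zl,\zu)$.

\medskip\noindent\textbf{Part 3: statement (ii).} Let $B$ denote the right-hand side of \eqref{eq:cut}, and take $Q\in\mathbf{Q}_E$ and $z\in\Z$. If $\zl=0$, then $D_0=0$ almost surely, and
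\begin{align*}
 \Prob\{Y\le t|Z=0\}-\Prob\{Y\le t|Z=z\}=E_Q[D_zH_t(Y_0,Y_1)]\le Q\{Y_1>Y_0,D_z=1\}~.
\end{align*}
If $\zu=1$, the same reasoning gives $K(z,1)\le Q\{Y_1>Y_0,D_z=0\}$. Thus $0\le B\le L_E(\mathcal{B})\le L_{EM}(\mathcal{B})$, and \eqref{eq:cut} is sufficient.

Conversely, suppose the bounds are equal, and take $c,j,j'$ from Lemma \ref{le:cut}. Recall that $\infty$ is the only maximizer outside $[\zl,\zu]$. If $c<\zl$ then $j'=\infty$, and if $c>\zu$ then $j=\infty$. In both cases $L_{EM}(\mathcal{B})=0=B$.

Otherwise $c\in[\zl,\zu]$. We may take $c\in\Z$, because $\ell$ is constant in $v$ on gaps. Moreover, $j=\infty$ if $\zl>0$, and $j'=\infty$ if $\zu<1$. By \eqref{eq:F}, $K(z,z')=\max_k\int_z^{z'}\ell(k,v)\,dv$. Since $\ell(\infty,v)=0$,
\begin{align*}
 L_{EM}(\mathcal{B})=\int_{\zl}^c\ell(j,v)\,dv+\int_c^{\zu}\ell(j',v)\,dv\le B~.
\end{align*}

\noindent\textbf{Part 4: statement (iii).} Let $\bar\tau$ be the average of $\tau$ over $(\zl,\zu)$. Complete the data so that $F_1(t+\bar\tau|v)=F_0(t|v)$ for all $t$ when $v\notin[\zl,\zu]$. For each $v\in(\zl,\zu)$ and each constant $t$, the comonotone coupling minimizes the mean of $(y_1-y_0-t)^2$. The integral of this minimum over $(\zl,\zu)$ is smallest at $t=\bar\tau$. Under $\mu^*$, all remaining units have effect exactly $\bar\tau$. Hence $\mu^*$ minimizes the variance over $\Theta_{EM}$.

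If this variance is positive, then $F_1(\cdot+\bar\tau|v)\ne F_0(\cdot|v)$ on a set of $v\in(\zl,\zu)$ of positive measure. For each such $v$, continuity in the outcome gives a value of $d$, a rational $x_0$ and a rational $\theta>0$ such that, with $x_1=x_0+\bar\tau$,
\begin{align*}
 F_{1-d}(x_{1-d}-2\theta|v)-F_d(x_d+2\theta|v)>\theta~.
\end{align*}
There are countably many choices, so one of them works on a set $I_2$ of positive measure. Let
\begin{align*}
 \mathcal{O}=\{s:\ s_d-x_d\in[\theta,2\theta],\ x_{1-d}-s_{1-d}\in[\theta,2\theta]\}~,\qquad a_1=\zl/2~,\qquad a_3=(1+\zu)/2~.
\end{align*}
Near $a_1$ and $a_3$, the function $h$ does not depend on $v$ and vanishes at $x$. So Lemma \ref{le:local} applies. For small $r$, \eqref{eq:hoeff} with $g(y)=y_0y_1$ shows that the resulting $\mu$ has a larger covariance than $\mu^*$. The marginals are the same, so the variance of $Y_1-Y_0$ is smaller. \qed

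\section{Proofs of Corollaries \ref{co:normal} and \ref{co:mte}}

\textbf{Corollary \ref{co:normal}.} Let $m_d$ and $\sigma_d$ be the mean and standard deviation of $Y_d$. Then $F_d(t|v)=\Phi(A_d(t,v))$, where
\begin{align*}
 A_d(t,v)=\frac{(t-m_d)/\sigma_d-\rho_d\Phi^{-1}(v)}{\sqrt{1-\rho_d^2}}~.
\end{align*}
Both assumptions hold. The functions $h$ and $\tilde h$ have the signs of $A_1(s_1,v)-A_0(s_0,v)$ and $A_1(s_1,v)+A_0(s_0,v)$. These are affine in $\Phi^{-1}(v)$, and hence single crossing. Proposition \ref{pr:main} and the convexity of $\Theta_{EM}$ give (i). The stated endpoints are the correlations under $\mu^*$ and $\mu_*$.

For (ii), a finite $t$ maximizes $F_0(\cdot|v)-F_1(\cdot|v)$ only if the two densities agree at $t$. This requires $A_0(t,v)^2-A_1(t,v)^2$ to equal a fixed constant. When $|\rho_0|\ne|\rho_1|$, that expression is a polynomial of degree two in $\Phi^{-1}(v)$. So each finite $t$ is a maximizer for at most two values of $v$. If the bounds were equal, Lemma \ref{le:cut} would make $\infty$ a maximizer for almost all $v$. Then $A_0(0,v)\le A_1(0,v)$ for almost all $v$. This is impossible, because the difference is a nonconstant affine function of $\Phi^{-1}(v)$. \qed

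\medskip\noindent\textbf{Corollary \ref{co:mte}.} Let $\Delta=Y_1-Y_0$ and $Q\in\mathbf{Q}_E$. By Lemma \ref{le:valid}, $E_Q[(\Delta-t)D_z]=\int_0^z(\tau(v)-t)\,dv$, and likewise with $1-D_z$ and $\int_z^1$. If $\tau$ is monotone, $\{\tau>t\}$ is an initial or final segment of $(0,1)$. Taking $z$ at its boundary gives
\begin{align*}
 E_Q[\max\{\Delta-t,0\}]\ge\int_0^1\max\{\tau(v)-t,0\}\,dv\quad\text{for all }t~.
\end{align*}
Also $E_Q[\Delta]=\int_0^1\tau(v)\,dv$. Thus $\Delta$ dominates $\tau(N)$ in the convex order, where $N$ is uniform. By \cite{s65}, two laws in convex order are the marginals of a martingale pair. On an enlarged space there is therefore a $T$, distributed as $\tau(N)$, with $E[\Delta|T]=T$. Given $T$, draw $\tilde V$ from the law of $N$ conditional on $\tau(N)=T$, independently of everything else. This $\tilde V$ has the stated properties.

For the converse, generate data from \eqref{eq:mon} with $Y_0$ standard normal and independent of $V$, and $Y_1=Y_0+\tau(V)$. Both assumptions hold, and $h(s,v)$ has the sign of $s_1-s_0-\tau(v)$. Since $\tau$ is not monotone, single crossing fails at some $s$. Proposition \ref{pr:main} with $g(y)=y_0y_1$ gives a $Q\in\mathbf{Q}_E$ under which $\Delta$ has smaller variance than $\tau(V)$. No conditional expectation of $\Delta$ can then have the law of $\tau(V)$. \qed

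\section{Proof of Proposition \ref{pr:all}}

For integers $k$, let $z_k=1/(1+(1+\kappa/2)^{-k})$. The cells $[z_k,z_{k+1})$ partition $(0,1)$, and
\begin{align}\label{eq:cells}
 z_{k+1}-z_k\le\frac{\kappa}{2}\min\{z_k,1-z_k\}~.
\end{align}
Let $\xi:[0,1)\to\Y^2$ be a measurable map that carries the uniform law to $\mu$. Generate data from \eqref{eq:mon} with
\begin{align*}
 (Y_0,Y_1)=\xi\Big(\frac{V-z_k}{z_{k+1}-z_k}\Big)\quad\text{when }V\in[z_k,z_{k+1})~.
\end{align*}
Each $F_d(\cdot|v)$ is degenerate, so $\Theta_{EM}=\{\mu\}$. The cell that contains $V$ is independent of $(Y_0,Y_1)$. For $z\in[z_k,z_{k+1})$ we can therefore write
\begin{align}\label{eq:q}
 \Prob\{D_z=1|Y_d\}=z_k+q_d(Y_d,z)~,
\end{align}
where $0\le q_d\le z_{k+1}-z_k$ and $E[q_d(Y_d,z)]=z-z_k$.

Now take any $\mu'$ with marginals $\mu_0$ and $\mu_1$, and build a second population. A fraction $1-\kappa$ has outcomes drawn from $\mu'$ and is treated at $z\in[z_k,z_{k+1})$ with probability $z_k$. The rest has outcomes drawn from $\mu_0\otimes\mu_1$ and is treated with probability
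\begin{align*}
 z_k+\frac{q_0(Y_0,z)+q_1(Y_1,z)-(z-z_k)}{\kappa}~,
\end{align*}
which lies in $[0,1]$ by \eqref{eq:cells}. Define each $D_z$ by comparing these probabilities with one independent uniform variable, and set $D_0=0$ and $D_1=1$. In both groups $Y_d$ has law $\mu_d$, and averaging over the groups and the other outcome reproduces \eqref{eq:q}. So \eqref{eq:data} holds, and $(1-\kappa)\mu'+\kappa(\mu_0\otimes\mu_1)\in\Theta_E$.

If monotonicity never has identifying content for $\theta$, the choice $\mu'=\mu_0\otimes\mu_1$ gives $\theta(\mu)=\theta(\mu_0\otimes\mu_1)$ for every $\mu$. The other direction is the known result for marginals. It also follows from Lemma \ref{le:valid}, since every $\mu\in\Theta_E$ shares its marginals with some $\mu^*\in\Theta_{EM}$. \qed

\end{document}
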